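# When does sampled cooperative manipulation run into a singular configuration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kinematic model $\dot q=A_q^\dagger u$ of over-redundant cooperative manipulation, with the velocity command held between two packets, and ask whether redundancy keeps trajectories away from singular configurations. The deciding number for a singular stratum is its *gap*, the rank of the Jacobian minus the dimension of the stratum. If the gap is at most one and the stratum can carry a stiffening stress, an open set of initial conditions becomes singular in finite time, whatever the codimension. If the gap is at least two, almost no trajectory reaches the stratum under a stiffening stress. Under a nondegeneracy condition we also find the exact local order of the probability of a near miss. The hypothesis on the stress cannot be dropped for arbitrary smooth maps. We remove it for generic maps $\mathbb R^m\to\mathbb R^n$ with $3m\le 2n+1$ and almost every command: there, redundancy two suffices and redundancy one does not. Finally, we show that a four-robot crane with a square platform can be drawn into a singular stratum of codimension four, and that a point load on taut cables needs five robots to avoid singularities almost surely.

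## I. INTRODUCTION

A team of robots carrying an object is over-redundant when it has more actuated coordinates, $n$, than degrees of freedom, $m$. Rossi, Tognon, Carli, Franchi and Schenato [1] derive the model $\dot q=A_q^\dagger u$ for such a team under high-gain velocity control, and stabilize it with commands held constant over each sampling period. Their analysis, like that of square systems in [2], [3], assumes a neighbourhood of the reference that contains no singular configuration. They require the error to decrease monotonically so that the trajectory stays in it.

It is natural to hope that redundancy makes this precaution unnecessary. Extra actuators are known to thin out the singular set [4], whose generic codimension is $n-m+1$, and a smooth flow misses a set of codimension two from almost every initial condition. However, the field $A_q^\dagger u$ is unbounded near the singular set, and it can compress volume without limit. Avoidance criteria for measure-preserving flows [5] therefore do not apply. For serial arms, whose Jacobian is wide, the pseudo-inverse is known not to avoid singularities [6]. For tall Jacobians we know of no result on whether held commands meet them.

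In this work we show that counting codimensions gives the wrong answer, and we find the count that replaces it. Under a stress that stiffens the mechanism, the kernel directions of the Jacobian collapse in finite time and the other directions do not. Hence the relevant number is the rank minus the dimension of the stratum, which we call the gap $\gamma$.

- For $\gamma\le1$, a stratum that admits a stiffening stress sends an open set of initial conditions to the singular set (Theorem 1). Under an additional condition, the sampled law of [1] does this for every gain and period (Corollary 1).
- For $\gamma\ge2$, arrival under a stiffening stress has probability zero, for every command and every corank (Theorem 2).
- Near a nondegenerate stratum with $\gamma\ge1$, and for a stiffening command transversal to it, a miss by at most $\delta$ has probability of exact order $\delta^{\gamma-1}$ (Theorem 3).
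- For generic maps with $n-m\ge2$ and $3m\le2n+1$, and for almost every command, avoidance holds with no hypothesis on the stress (Theorem 4). For arbitrary smooth maps and commands it can fail (Proposition 2).

Some ingredients are borrowed. Our stiffness condition is the prestress stability of Connelly and Whiteley [7]. The first step of Proposition 1 is the monotonicity estimate for semiconvex gradient flows [8], the covering argument is in the spirit of [5], and the centre-stable manifold is used as in [9]. Theorem 1 is reminiscent of the finite identification of active constraints in optimization [10].

Section II states the model and the problem. Sections III and IV treat attraction and avoidance. Section V applies the results to two cable systems, and Section VI concludes.

## II. MODELING AND PROBLEM FORMULATION

### A. Kinematics under a held command

The robot positions are $p=h(q)\in\mathbb R^n$, where $h$ is a $C^\infty$ map on an $m$-dimensional manifold $\mathcal Q$, with Jacobian $A_q$. The *redundancy* is $\rho=n-m\ge0$. A configuration is *regular* if $A_q$ has rank $m$, and we assume that regular configurations are dense. For $r<m$, let $\mathcal S_r$ be the set where the rank is $r$.

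On the regular set, the model and the sampled law of [1] are

$$\dot q=A_q^\dagger u,\tag{1}$$

$$u(t)=-kA_{q(jT)}\bar K\,\big(q(jT)-q^r\big),\qquad jT\le t<(j+1)T,\tag{2}$$

with $k>0$ and $\bar K$ positive diagonal. Unless otherwise stated, $u$ is constant.

The force applied by the robots is proportional to the *stress* $\xi=u-\dot p$, which satisfies $A_q^\top\xi=0$ and $|\dot p|^2+|\xi|^2=|u|^2$. Differentiating $\langle\xi,\dot p\rangle=0$ and using $\dot\xi=-\ddot p$ gives

$$\tfrac12\tfrac{d}{dt}|\dot p|^2=\langle\xi,h''(\dot q,\dot q)\rangle.\tag{3}$$

A maximal solution of (1) is *captured* if it ends at a finite time $t^*$ while staying in a compact subset of $\mathcal Q$. Its limit points are then singular. If $h$ is proper, every solution that is not captured exists for all $t\ge0$.

### B. Stiff stresses and adapted coordinates

A vector $\xi$ is *stiff* at a singular point $q^*$ if $A_{q^*}^\top\xi=0$ and

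$$\langle\xi,h''(z,z)\rangle<0\qquad\text{for all }z\in\ker A_{q^*}\setminus\{0\}.$$

A capture is *stiff* if $\xi^*$ is stiff at $q^*$ for every limit point $(q^*,\xi^*)$ of $(q(t),\xi(t))$.

By Taylor's formula, a point that admits a stiff vector is isolated in its fibre of $h$. The limit set of a captured solution is connected and lies in one fibre, because $|\dot p|\le|u|$. So if one limit point admits a stiff vector, $q(t)$ converges.

Let $q^*\in\mathcal S_r$. After a rigid motion of $\mathbb R^n$, there are coordinates $(x,y)\in\mathbb R^r\times\mathbb R^{m-r}$ centred at $q^*$ in which

$$h(x,y)=(x,f(x,y)),\qquad f(0)=0,\qquad df(0)=0.$$

Write $u=(v,w)$ and $\xi=(\xi_1,\xi_2)$ accordingly, and identify $v$ with $(v,0)$ and $w$ with $(0,w)$. Then (1) reads

$$\dot x=v+f_x^\top\xi_2,\qquad \xi_2=w-\tfrac{d}{dt}f,\qquad f_y^\top\xi_2=0.\tag{4}$$

We work in a small coordinate box $U$ and on a short horizon $\tau$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $U$ and $\tau$ shrink. The letters $c,C$ denote positive constants, and $\asymp$ means comparable up to such constants.

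Let $P$ be the orthogonal projector onto the range of $f_y$. From (4) we get $\dot x=v+o(1)$ and

$$f_y\dot y=P(w-f_x\dot x),\qquad |Pw|\le|\xi-w|=|Pw|+o(1).\tag{5}$$

Since $\xi-w=v-\dot p$, we also have

$$|\xi-w|^2=|\dot p|^2-|v|^2+o(1).\tag{6}$$

### C. Problem formulation

We ask when the captured initial conditions have positive volume. As an illustration, take $h=(x,xy,y^2)$ and $u=(1,0,-1)$. Near the origin, which is the only singular point, (1) is approximately

$$\dot x=1,\qquad \dot y=-\frac{2y}{x^2+4y^2}.$$

Solutions fall onto the $x$-axis and slide along it into the origin, although the origin has codimension two.

The *gap* of a $d$-dimensional submanifold $\Sigma\subset\mathcal S_r$ is $\gamma=r-d$. Its codimension is the larger number $\gamma+m-r$. Our local results use the following setting.

**Assumption 1.** The point $q^*$ lies on a $d$-dimensional submanifold $\Sigma\subset\mathcal S_r$. The component $w$ of $u$ is stiff at $q^*$. If $d<r$, then $v\notin A_{q^*}T_{q^*}\Sigma$.

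By stiffness, the *valley* $\{f_y^\top w=0\}$ is a graph over $x$. It contains $\Sigma$, because $f_y=0$ wherever the rank is $r$. In particular $\gamma\ge0$. After shifting $y$, the valley is $\{y=0\}$ and $\Sigma=\Sigma_0\times\{0\}$.

Let $D(x)$ be the distance from $x$ to $\Sigma_0$. We have $-\langle w,f_yy\rangle\ge c|y|^2$ and $|f_y|\le C(D+|y|)$. Hence, at regular points,

$$|Pw|\ge\frac{c\,|y|}{D+|y|}.\tag{7}$$

## III. SINGULAR CONFIGURATIONS: ATTRACTION

**Theorem 1.** *Let Assumption 1 hold with $\gamma\le1$. There are $\varepsilon,C>0$ such that the following holds for every piecewise constant input within $\varepsilon$ of $u$ and every regular $(x^0,y^0)$ close enough to $q^*$.*

1. *If $\gamma=0$, the solution is captured within time $C|y^0|^2$.*
2. *If $\gamma=1$, suppose that $x^0$ is on the side of $\Sigma_0$ from which $v$ points toward $\Sigma_0$, and that $D(x^0)>C|y^0|^2$. Then the solution is captured within time $CD(x^0)$.*

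*Proof.* In this proof $o(1)$ is also small with $\varepsilon$. Define

$$G=\langle w,f(x,0)-f(x,y)\rangle\asymp|y|^2,\qquad \Lambda=G-D^2.$$

The first identity in (5) holds with $w(t)=w+o(1)$ in place of $w$. Therefore $\dot G=-|Pw|^2+o(1)$, while $\frac{d}{dt}D^2=o(1)$.

Where $\Lambda\ge0$ we have $D\le C|y|$, so (7) gives $|Pw|\ge c$. Thus

$$\dot\Lambda\le-c\qquad\text{whenever }\Lambda\ge0.$$

It follows that $\Lambda\le0$ from a time $C|y^0|^2$ on, and that $G\le G(0)+D^2$ at all times. Since $\dot x$ is bounded, a solution starting close to $q^*$ stays in a compact part of $U$ over the times considered.

If $\gamma=0$, then $D\equiv0$, and $\Lambda\le0$ means $q\in\Sigma$. The solution must therefore have been captured by that time.

If $\gamma=1$, then $\dot x=v+o(1)$ is transversal to the hypersurface $\Sigma_0$. Without capture, $x$ would reach $\Sigma_0$ at a time $t_1\asymp D(x^0)$. For $C$ large we would have $\Lambda(t_1)\le0$, hence $y(t_1)=0$ and $q(t_1)\in\Sigma$. This is a contradiction. ∎

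The commands (2) produce no stress at the sampling instants. They can still cause a capture, because the stress builds up while the command is held.

**Corollary 1.** *Let $\Sigma$ have gap one, and suppose that $w=-f_{yy}(0)(z,z)$ is stiff at $q^*\in\Sigma$ for some $z$. For all $k,T,\bar K$, there is a nonempty open set of pairs $(q^0,q^r)$, arbitrarily close to $(q^*,q^*)$, for which the law (2) is captured during its first period.*

*Proof.* Choose $v$ transversal to $\Sigma_0$ and put $u=(v,w)$. For small $s>0$, take

$$q^0=(-s^{3/2}v,\;sz),\qquad \dot q^0=\lambda\,(sv,\,-z),$$

with $\lambda>0$ fixed and small. Then $A_{q^0}\dot q^0/(\lambda s)\to u$ as $s\to0$. Moreover $D\asymp s^{3/2}\gg|y^0|^2$.

The vector $A_{q^0}\dot q^0$ is the command (2) for $q^r=q^0+(k\bar K)^{-1}\dot q^0$, computed in the original coordinates. After rescaling time by $\lambda s$, Theorem 1 gives a capture within time $C\sqrt s/\lambda$, which is less than $T$ for small $s$. All the conditions used are open in $(q^0,q^r)$, and regular points are dense. ∎

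Without sampling, the closed loop is the smooth flow $\dot q=-k\bar K(q-q^r)$, which misses $\Sigma$ for almost every pair. The captures of Corollary 1 are thus caused by sampling. They do not contradict [1], whose full-rank assumption excludes these pairs.

## IV. SINGULAR CONFIGURATIONS: AVOIDANCE

### A. Stiff captures

The key fact is that a stiff stress cannot compress the $x$ directions, however strongly it compresses the $y$ directions. For two solutions we write $\Delta q=\tilde q-q$, and similarly for other quantities.

**Proposition 1.** *Fix $u$, a point $q^*\in\mathcal S_r$, and a compact set $\Xi$ of vectors stiff at $q^*$. There are an open box $U$, an open neighbourhood $\Xi'$ of $\Xi$ and $\tau>0$ with the following properties. Call a solution admissible as long as $t\le\tau$, $q\in U$ and $\xi\in\Xi'$.*

1. *Admissible solutions satisfy $|\dot p(t)|\le e^{Ct}|\dot p(0)|$.*
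2. *Two admissible solutions with $\Delta y(0)=0$ satisfy $|\Delta x(t)-\Delta x(0)|\le\frac12|\Delta x(0)|$.*
3. *Let $\mathcal Z\subset U$ be covered by balls of radii $\delta_j\le\tau$. The initial points of admissible solutions that meet $\mathcal Z$, or are captured at a point of $\mathcal Z$, have volume at most $C\sum_j\delta_j^{\,r-1}$.*

*Proof.* By stiffness, compactness and Young's inequality, we can choose $U$ and a bounded $\Xi'$ such that

$$\langle\xi,h''_q(z,z)\rangle\le-c|z|^2+C|z_x|^2\tag{8}$$

for all $q\in U$, $\xi\in\overline{\Xi'}$ and $z=(z_x,z_y)$. Since $|\dot x|\le|\dot p|$, (3) and (8) give item 1, together with $\int|\dot q|^2\,dt\le C$.

For two solutions, $\Delta\dot p=-\Delta\xi$. Taylor's formula, the identities $A_q^\top\xi=A_{\tilde q}^\top\tilde\xi=0$ and (8) yield

$$\tfrac12\tfrac{d}{dt}|\Delta p|^2=\langle\xi,\tilde p-p\rangle+\langle\tilde\xi,p-\tilde p\rangle\le-c|\Delta q|^2+C|\Delta p|^2.$$

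Consequently

$$\sup|\Delta p|^2+\int|\Delta q|^2\,dt\le C|\Delta p(0)|^2.$$

From (4),

$$\Delta\dot x=(\Delta f_x)^\top\tilde\xi_2-f_x^\top\tfrac{d}{dt}\Delta f.$$

We integrate the last term by parts and apply the Cauchy–Schwarz inequality:

$$|\Delta x(t)-\Delta x(0)|\le C\!\int\!|\Delta q|\,dt+\Big(2\sup_U|f_x|+C\!\int\!|\dot q|\,dt\Big)\sup|\Delta p|\le C\Big(\sqrt\tau+\sup_U|f_x|\Big)|\Delta p(0)|.$$

If $\Delta y(0)=0$, then $|\Delta p(0)|\le2|\Delta x(0)|$. Item 2 follows by shrinking $U$ and $\tau$.

For item 3, consider a solution that meets the $j$-th ball or converges to a point of it. At one of the $O(1/\delta_j)$ times $i\delta_j$, it is admissible and its $x$ coordinate is within $C\delta_j$ of that of the centre. For fixed $i$ and $j$, item 2 shows that such initial points meet each slice $\{y=\text{const}\}$ in a set of diameter $O(\delta_j)$. Their volume is thus $O(\delta_j^{\,r})$. Summing over $i$ and $j$ concludes the proof. ∎

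**Theorem 2.** *Let $r\ge2$, and let $\mathcal Z\subset\mathcal S_r$ have zero $(r-1)$-dimensional Hausdorff measure. For instance, $\mathcal Z$ may be a countable union of submanifolds of gap at least two. For every $u$, the initial conditions with a stiff capture at a point of $\mathcal Z$ form a null set.*

*Proof.* A stiff capture determines a pair $(q^*,\Xi)$, where $\Xi$ is the compact limit set of the stress. Proposition 1 assigns a triple $(U,\Xi',\tau)$ to this pair.

The space of such pairs, with the Hausdorff metric on the second factor, is separable metric. Hence there are countably many triples such that every pair satisfies $q^*\in U$ and $\Xi\subset\Xi'$ for one of them.

From some rational time on, the captured solution is admissible for one of these triples. By item 3, its position at that time lies in a null set. The flow up to a fixed time is a local diffeomorphism, so the initial condition lies in a countable union of null sets. ∎

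### B. Near misses

We first note that stiffness persists. Suppose that $w$ is stiff at $q^*$, and apply Proposition 1 with $\Xi=\{w\}$. Fix $\varepsilon$ so small that $\Xi'$ contains the closed ball of radius $2\varepsilon$ about $w$. By (6) and item 1, after shrinking $U$ and $\tau$, solutions in $U$ satisfy

$$|\xi(0)-w|\le\varepsilon\quad\Longrightarrow\quad|\xi(t)-w|<2\varepsilon\quad\text{for }t\le\tau.\tag{9}$$

Such solutions are admissible. By (8), any capture they undergo in $U$ is stiff.

Let $\sigma_{\min}(q)$ be the least singular value of $A_q$.

**Theorem 3.** *Let Assumption 1 hold with $\gamma\ge1$, and suppose that $\sigma_{\min}(q)\ge c\operatorname{dist}(q,\Sigma)$ on the valley. There are $\tau>0$ and a nonempty open set $B$ of regular configurations, arbitrarily close to $q^*$, such that*

$$\operatorname{vol}\Big\{q^0\in B:\ \inf_{t<\min(\tau,t^*)}\sigma_{\min}(q(t))\le\delta\Big\}\asymp\delta^{\gamma-1}\qquad\text{as }\delta\to0.$$

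*If $\gamma=1$, every solution starting in $B$ has a stiff capture at a point of $\Sigma$.*

*Proof.* By (5) and (7), the bound $|\xi-w|<2\varepsilon$ implies $|y|\le C\varepsilon D$. By hypothesis, $|f_y(x,0)z|\ge cD|z|$. So for small $\varepsilon$ we have $\sigma_{\min}\asymp D$ in the region $|y|\le C\varepsilon D$, and the only singular points of this region are those of $\Sigma$.

Let $B_x$ be the ball of radius $\kappa\tau$ about $-\tau v/2$. Since $v$ is not tangent to $\Sigma_0$, a small $\kappa$, independent of $\tau$, keeps $\overline{B_x}$ off $\Sigma_0$. On $\overline{B_x}\times\{0\}$ we have $Pw=0$, hence $\xi=w+o(1)$. So for small $\eta$, the set $B=B_x\times\{|y|<\eta\}$ is regular and $|\xi-w|\le\varepsilon$ on it.

By (9), solutions from $B$ are admissible, stay in the region above, and satisfy $|q|=O(\tau)$. If $\gamma=1$, their $x$ coordinate would cross $\Sigma_0$ before time $\tau$. They are therefore all captured on $\Sigma$.

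Now let $\gamma\ge2$. The $C\delta$-neighbourhood of $\Sigma$ is covered by $O(\delta^{-d})$ balls of radius $\delta$, so item 3 of Proposition 1 gives the upper bound. In particular, captures form a null set.

For the lower bound, fix a slice $\{y=y^0\}$ on which captures are null. By item 2, the map $x(0)\mapsto x(t)$ extends to $\overline{B_x}$ in the form $x\mapsto x+tv+e_t(x)$, where $e_t$ is $\frac12$-Lipschitz and $|e_t|=O(\tau^2)$.

When $|t-\tau/2|\,|v|\le\kappa\tau/4$, the contraction principle shows that the image contains the ball of radius $\kappa\tau/2$ about $0$. The map is $\frac32$-Lipschitz, so for each such $t$ the set $\{x(0):D(x(t))\le\delta\}$ has measure at least $c\delta^\gamma$.

Each solution spends time at most $C\delta$ in $\{D\le\delta\}$, because some smooth function vanishing on $\Sigma_0$ has positive derivative along $v$. Integrating over $t$ and $y^0$ gives the lower bound. ∎

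### C. Generic kinematic maps

A singular point is a *cross-cap* if its rank is $m-1$, the map $f_y$ is a submersion at $0$, and $f_{yy}(0)\ne0$. For $\rho=0$ this is a fold.

Near a cross-cap, the singular set is the submanifold $\Sigma=\{f_y=0\}$, of dimension $m-\rho-1$ and gap $\rho$. The vector $-f_{yy}(0)$ is stiff, and $\sigma_{\min}\asymp\operatorname{dist}(\cdot,\Sigma)$.

For generic $h$ (Theorem A in the Appendix), $\mathcal S_{m-j}$ has gap $j(\rho+j-1)$. Theorems 1–3 therefore give the following.

**Corollary 2.**

1. *If $\rho\le1$ and $h$ has a cross-cap, a nonempty open set of pairs $(q^0,u)$ is captured.*
2. *At a cross-cap with $\rho\ge1$, the near-miss exponent of Theorem 3 is $\rho-1$.*
3. *If $\rho\ge2$ and $h$ is generic, then for every $u$ almost no initial condition has a stiff capture.*

When $3m\le2n+1$, all singular points of a generic map are cross-caps, again by Theorem A. In this range no hypothesis on the stress is needed.

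**Theorem 4.** *Suppose that $\rho\ge2$, that $3m\le2n+1$, and that every singular point of $h$ is a cross-cap. Then for almost every $u$, almost no initial condition is captured.*

*Proof.* Captured solutions converge, since every cross-cap admits a stiff vector. As in Theorem 2, it suffices to show that the solutions captured inside a small box within a short time form a null set.

**Normal form.** In adapted coordinates at $q^*$, put

$$V=(h_x^\top h_x)^{-1}h_x^\top u,\qquad Y=\partial_y-\big((h_x^\top h_x)^{-1}h_x^\top h_y\big)\cdot\partial_x,$$

$$\nu=A_qY,\qquad \sigma=|\nu|,\qquad \phi=\langle u,\nu\rangle.$$

Since $\nu$ is orthogonal to the columns of $h_x$, (1) is $\dot q=V\cdot\partial_x+(\phi/\sigma^2)Y$. We have $Y=\partial_y+O(|q|^2)$, so a change of $x$ that is the identity to second order turns $Y$ into $\partial_y$. Then

$$\dot x=V(x,y),\qquad \dot y=\phi/\sigma^2.\tag{10}$$

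The map $\nu$ vanishes exactly on $\Sigma$. The expansions $\nu=(0,f_y)+O(|q|^2)$ and $V=v+f_x^\top w+O(|q|^2)$ give

$$V_y(0)=\nabla_x\phi(0)=f_{xy}(0)^\top w=:e.\tag{11}$$

Set $\beta=\phi_y$, $a=\nu_x(0)v$ and $b=\nu_y(0)\ne0$. At a point of $\Sigma$, $\beta$ has the sign of $\langle u^\perp,h''(z,z)\rangle$, where $z$ spans $\ker A_q$ and $u^\perp$ is the component of $u$ orthogonal to the range of $A_q$. This sign does not depend on the chart.

**Exceptional commands.** Call $u$ exceptional if at some singular point $q^*$ one of the following holds:

- $w=0$;
- $\beta=0$ and $a\in\mathbb Rb$.

The condition $a\in\mathbb Rb$ means $v\in A_{q^*}T_{q^*}\Sigma$. Each alternative thus defines a subspace of codimension $\rho+1$ that depends smoothly on $q^*$. Since $\dim\Sigma=m-\rho-1\le\rho$, the exceptional commands form a null set. Fix a command outside it.

**Case 1: $\beta(q^*)>0$.** The smooth field $(\sigma^2V,\phi)$ has the same regular orbits as (10) and vanishes on $\Sigma$. Its linearization at $q^*$ has the eigenvalue $\beta>0$. A solution captured inside $U$ is a complete forward orbit of this field contained in $U$. By Theorem B, these orbits fill a null set.

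**Case 2: $\beta(q^*)<0$.** Here $w$ is stiff, and (6) gives $|\xi-w|^2=\phi^2/\sigma^2+o(1)$. If $|\phi|\le\varepsilon\sigma/2$ at some time, the capture is stiff by (9), and Theorem 2 applies.

Otherwise $\phi$ keeps its sign, $y$ is monotone, and $dx/dy=V\sigma^2/\phi$. The function $\nu\mapsto|\nu|^2/\langle u,\nu\rangle$ is Lipschitz on each convex cone $\{\pm\langle u,\nu\rangle\ge\varepsilon|\nu|/2\}$, so it has a Lipschitz extension. The solution therefore lies on an integral curve through $\Sigma$ of one of two Lipschitz equations. These curves fill a set of dimension at most $\dim\Sigma+1<m$.

**Case 3: $\beta(q^*)=0$.** Now $a$ and $b$ are independent. Also $w\ne0$, so $d\phi(0)\ne0$ and therefore $e\ne0$. By Cases 1 and 2, we need only consider captures at points $q'=(x',y')\in U$ with $\beta(q')=0$.

Let $s=t^*-t$ and $\zeta=|y-y'|$, and let $\bar\zeta(s)$ be the maximum of $\zeta$ over $[0,s]$. Then $x-x'=-sV(q')+O(s^2+s\bar\zeta)$. With $\psi=\phi_x(q')V(q')$, Taylor's formula gives

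$$\nu=-sa+(y-y')b+o(1)(s+\zeta),\qquad \sigma\asymp s+\zeta,\qquad \phi=-s\psi+O(s^2+\bar\zeta^2).\tag{12}$$

*(3a) $\psi\ne0$.* Here the constants may depend on the solution. Whenever $\zeta=\bar\zeta\ge s^{2/3}$, (12) gives $|\dot y|\le Cs^{-1/3}$. Hence $\bar\zeta\le Cs^{2/3}$.

For small $s$, it follows that $\phi$ has constant sign and $|\phi|\asymp s$. Thus $\frac{d}{ds}(s+\zeta)^3\ge cs$, and we obtain $\sigma\asymp s^{2/3}$.

The divergence of (10) with respect to the measure $\mu=\sigma^2\,dx\,dy$ is

$$\sigma^{-2}\big(\operatorname{div}_x(\sigma^2V)+\phi_y\big).$$

Along the solution it is $O(1/\sigma)$, because $\phi_y(q')=0$. It is therefore integrable in time, and the $\mu$-Jacobian of the flow stays bounded below.

Let $E_K$ be the set of these initial points for which the Jacobian is at least $1/K$ and $\sigma\le Ks^{2/3}$ throughout. The part of $E_K$ with $j\delta<t^*\le(j+1)\delta$ is mapped injectively by the time-$j\delta$ flow into $U\cap\{\sigma\le K\delta^{2/3}\}$. That set has $\mu$-measure $O(\delta^{4/3})$. Summing over $j$ gives $\mu(E_K)=O(\delta^{1/3})$ for every $\delta$. So each $E_K$ is null, and these sets exhaust the case.

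*(3b) $\psi=0$.* Whenever $\zeta=\bar\zeta$, (12) gives $|\dot y|\le C$. Hence

$$\zeta\le Cs,\qquad |\phi|\le Cs^2\le C\sigma^2,\tag{13}$$

with constants independent of the solution and of the size of $U$. We claim that each line parallel to $(e,0)$ contains at most one initial point of this type. Fubini's theorem then finishes the proof.

Suppose that two such solutions have $\Delta y(0)=0$ and $\Delta x(0)=\lambda e$ with $\lambda>0$. By (11),

$$\Delta\dot x=O(1)\,\Delta x+(e+o(1))\,\Delta y,\qquad \Delta\phi=\langle e+o(1),\Delta x\rangle+o(1)\,\Delta y.$$

As long as $\Delta y\ge0$, variation of constants gives

$$\Delta x=\Big(\lambda+\int\Delta y\,dt\Big)\,(e+o(1)).$$

At an instant when $\Delta y=0$, (13) then yields

$$\tilde\sigma^2\,\Delta\dot y=\Delta\phi-\frac{\phi}{\sigma^2}\,\Delta(\sigma^2)\ge\big(|e|-o(1)\big)|\Delta x|>0.$$

So $\Delta y\ge0$, and the formula for $\Delta x$ holds, up to the first of the two captures.

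At that time one solution has $\nu=0$ and $\phi=0$. Let $s\ge0$ be the time remaining for the other one. Its value of $\nu$ is given by (12), and it also equals

$$\pm\Delta\nu=\pm(b+o(1))\,\Delta y+O(|\Delta x|).$$

Comparing the components orthogonal to $b$ gives $s\le C|\Delta x|+o(1)\Delta y$. Comparing those along $b$ gives $\Delta y\le C(s+|\Delta x|)$. Hence $s+\Delta y\le C|\Delta x|$, and by (13),

$$c|\Delta x|\le|\Delta\phi|\le Cs^2\le C|\Delta x|^2.$$

This is impossible, since $0<|\Delta x|=o(1)$. ∎

Finally, we show that the word "stiff" cannot be deleted from Theorem 2.

**Proposition 2.** *For each $m\ge3$ there are a smooth $h:\mathbb R^m\to\mathbb R^{2m}$ and a command $u$ with the following properties. The only singular point is the origin, which has gap $m-1$, and an open set of initial conditions is captured there.*

*Proof.* Consider the symmetric matrices of order $m-1$ that vanish outside the last row and column. They generate $\mathfrak{gl}(m-1)$ as a Lie algebra. By Chow's theorem and smoothing, there is a smooth periodic curve $S(\theta)$ of such matrices for which $d\eta/d\theta=S(\theta)\eta$ is exponentially stable.

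For $q=(x_0,x,y)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$, put $\theta=x_0^{-2}$ and $\eta=(x,e^{-1/|x_0|}y)$, and define

$$h=\big(x_0,\ \eta,\ \tfrac12\theta'(x_0)\,\eta^\top S(\theta)\eta,\ yx,\ y^2\big).$$

Every term involving $\theta$ contains the flat factor $e^{-1/|x_0|}$, so $h$ is smooth. It is singular exactly where $h_y=0$, which is at the origin, and its rank there is $m-1$.

Choose $u$ so that $\langle u,h\rangle=x_0+\frac12\theta'\eta^\top S\eta$. Equation (1) is the gradient flow of this function in the metric $A_q^\top A_q$. For $x_0<0$, in the coordinates $(x_0,\eta)$, the metric is $I+O(e^{C\sqrt\theta}|\eta|^2)$. As long as these errors are small,

$$\dot x_0=1+O(e^{C\sqrt\theta}|\eta|^2),\qquad \frac{d\eta}{d\theta}=S(\theta)\eta+O(e^{C\sqrt\theta}|\eta|^2).$$

The factor $e^{C\sqrt\theta}$ grows subexponentially. So variation of constants shows that all sufficiently small initial values of $\eta$ decay like $e^{-c\theta}$. Then $x\to0$ and $y\to0$, while $x_0$ reaches $0$ in finite time. ∎

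## V. EXAMPLES

Genericity above is meant among all smooth maps. For the two mechanisms below we check the hypotheses directly.

### A. The four-robot crane

We take the system of [1, Fig. 1] with a square platform of side $2a$. Robot $j$ is tied to both ends of edge $j$ by equal cables, at distance $\ell\ne a$ from that edge. With $n_0,\dots,n_3=e_1,e_2,-e_1,-e_2$ and $R\in SO(3)$,

$$p_j=p_L+R\,(a\,n_j+\ell\,d_j),\qquad d_j=\cos q_j\,n_j+\sin q_j\,e_3.$$

Here $m=10$ and $n=12$. Let $\Sigma$ be the six-dimensional set of flat configurations, where all $q_j=0$, and let $q^*\in\Sigma$ have $R=I$ and $p_L=0$.

The range of $A_{q^*}$ is spanned by the four vertical displacements and the three horizontal rigid motions. So $r=7$, and $\Sigma$ has codimension four but gap one.

The outward pull $w=(n_j)_j$ is orthogonal to this range. On a velocity of the mechanism, the Hessian of $\langle w,h\rangle$ takes the value

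$$-\sum_j\Big(a\,\big|\tfrac{d}{dt}(Rn_j)\big|^2+\ell\,\big|\tfrac{d}{dt}(Rd_j)\big|^2\Big).$$

This vanishes only on translations, and no nonzero translation lies in $\ker A_{q^*}$. Hence $w$ is stiff. The twist $v=((-1)^je_3)_j$ is not a rigid motion, so Assumption 1 holds.

To check the hypothesis of Theorem 3, consider the curve $q_j=(-1)^j\theta$, $R=I$, $p_L=0$, which is transversal to $\Sigma$. Along it, $\xi=(d_j)_j$ satisfies $A_q^\top\xi=0$ and $\xi_2=\cos\theta\,w$. The curve therefore lies in the valley.

Let $\omega$ be the angular velocity of the platform. Take the components of $\dot p_j$ along $d_j$ and $e_3\times n_j$, and add and subtract those of opposite robots. This shows that $C|\dot p|$ bounds the quantities

$$\sin\theta\,\dot p_{L,3},\qquad (a+\ell\cos\theta)\,\omega_3,\qquad \cos\theta\,\dot p_{L,1}-a\sin\theta\,\omega_2,\qquad \dot p_{L,1}-\ell\sin\theta\,\omega_2,$$

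and also the last two with the indices 1 and 2 exchanged. Since $\ell\ne a$, we get $\sigma_{\min}\ge c|\theta|$ for small $\theta$. In particular regular points exist, and they are dense by analyticity.

Now $f_y(x,0)$ is the signed distance to $\Sigma_0$ times a continuous matrix. The estimate just obtained makes that matrix injective at $0$, so Theorem 3 applies. *An open set of initial conditions is pulled exactly into a flat configuration in finite time.* All eight cables remain in tension, because each $\xi_j$ stays close to $n_j$.

Finally, the path $q_j=\theta$, $R=I$, $p_L=-\ell\sin\theta\,e_3$ has $p_j=(a+\ell\cos\theta)n_j$. Thus $w=-f_{yy}(0)(z,z)$ for some $z$, and Corollary 1 applies to the law (2) as well.

### B. A point load on $N$ cables

Let $p_i=p_L+\ell_is_i$ with $s_i\in S^2$ and $N\ge4$, so that $\rho=N-3$. A configuration is singular exactly when the $s_i$ do not span $\mathbb R^3$.

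| Span of the $s_i$ | Rank $r$ | Dimension $d$ | Gap |
|---|---|---|---|
| plane | $2N+2$ | $N+5$ | $N-3$ |
| line | $2N+1$ | $5$ | $2N-4$ |

A stress has the form $\xi_i=\lambda_is_i$, where the $\lambda_i$ are the tensions, and

$$\langle\xi,h''(\dot q,\dot q)\rangle=-\sum_i\lambda_i\ell_i|\dot s_i|^2.$$

On $\ker A_q$ we have $\ell_i\dot s_i=-\dot p_L$. So every nonzero stress with nonnegative tensions is stiff.

By (3), $|\xi|$ does not decrease while the tensions are positive. Hence every capture with taut cables is stiff. Since $h$ is proper, Theorem 2 gives the following. *For $N\ge5$, every command and almost every taut initial condition, the solution stays regular as long as the cables stay taut.*

Near the first stratum, $\sigma_{\min}$ is comparable to the least singular value of $[s_1\cdots s_N]$, and hence to the distance from the stratum. Theorem 3 therefore applies at any configuration of this stratum that carries positive tensions, with near-miss exponent $N-4$. *For $N=4$, an open set of initial conditions is captured with all cables taut.*

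## VI. CONCLUSIONS

Under a stiffening stress, a singular stratum is avoided according to its gap, and a large codimension offers no protection by itself. For generic maps with $3m\le2n+1$, redundancy two gives almost sure avoidance for almost every command, whatever the stress. Redundancy one does not, as soon as a singular point exists.

We have not proved unconditional avoidance outside that range. Whether non-stiff captures are negligible for all generic maps with $n-m\ge2$, or for all analytic maps whose strata have gap at least two, remains open. All our statements concern the kinematic model (1), and we make no claim about the full dynamics after a capture.

## APPENDIX: CITED THEOREMS

**Theorem A** (transversality [11, Ch. II and VI]). *For a residual set of maps $h\in C^\infty(\mathcal Q,\mathbb R^n)$, each $\mathcal S_{m-j}$ is empty or a submanifold of codimension $j(\rho+j)$. At every point of $\mathcal S_{m-1}$, the map $f_y$ is a submersion. The points of $\mathcal S_{m-1}$ where $f_{yy}=0$ form a possibly empty submanifold of codimension $2(\rho+1)$ in $\mathcal Q$.*

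**Theorem B** (centre-stable manifold [12, Thm. III.7], applied to the time-one map). *Suppose that a smooth vector field vanishes at $0$ and that its linearization there has an eigenvalue with positive real part. Then there are a neighbourhood $U$ of $0$ and a $C^1$ submanifold of positive codimension that contains every point whose forward orbit stays in $U$.*
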